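\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\QED}{\hfill\emph{Q.E.D.}\bigskip}
\begin{document}

\title{Optimal Uniform Rates for Regression on an Estimated Index\\ under Entropy and Mixing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the minimax uniform rate for estimating $\E[\varphi(Z_t)|W(X_t)=w]$ when the $d$-dimensional index $W$ is an unknown conditional mean, known only to lie in a class with entropy exponent $v$, and the data are absolutely regular with coefficients $O(j^{-b})$. The index need not be sufficient for $X_t$. Neither the law of $X_t$ nor the regression of $\varphi(Z_t)$ on $X_t$ needs to be smooth. For $r$-smooth targets and the least favorable class, the rate is $n^{-r/(\kappa d+\Lambda)}$, where $\kappa=1+1/b$ and
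\[
\Lambda=\max\{2r+2,\ (r+1)v,\ (r+2)(1+v/2),\ \kappa r+2+v\}.
\]
On one boundary there is a logarithmic factor, which we also determine. The rate is attained uniformly over infinite-dimensional classes of dependent variables. As an application we obtain the optimal rate for Expected Shortfall given an estimated index.

\begin{description}
\item[Keywords:] Generated regressors; Minimax rates; Metric entropy; Mixing.
\item[\emph{JEL classification:}] C14; C22.
\end{description}
\end{abstract}

\section{Introduction}

Regressions on variables estimated in a first step were analyzed by Pagan (1984) for parametric models. Nonparametric versions have been studied by Andrews (1995), Song (2008), Mammen, Rothe and Schienle (2012), and Escanciano, Jacho-Ch\'avez and Lewbel (2014). The usual route is to control a smoother uniformly over a class $\cW$ of possible regressors and then insert an estimate of the true one. Escanciano (2020) proposed conditions for following this route with time series: polynomial mixing, entropy bounds, and smoothness of the target. This paper addresses the question behind those conditions. If they are all that is known, how accurately can the regression on the true, unknown regressor be estimated?

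We give the exact answer for every smoothness $r>0$, dimension $d$, entropy exponent $v>0$ and mixing exponent $b>1$. There are four regimes, and in each of them not knowing the regressor costs a power of $n$. For example, with one regressor, two derivatives and $b>2$, the optimal uniform rate is
\[
n^{-2/(7+1/b)}\ \ (v\le1),\qquad n^{-2/(5+2v+1/b)}\ \ (1\le v\le4),\qquad n^{-2/(1+3v+1/b)}\ \ (v\ge4).
\]

The closest earlier work gives upper bounds for particular estimators. Mammen et al.\ (2012) expand the plug-in local linear estimator. They assume independent data, an entropy exponent of at most two, a first step whose uniform error is smaller than the bandwidth, and smoothness conditions for every candidate regressor. We need none of these. Wu, Bonvini, Kennedy, Brand and Xie (2026) study debiased estimators of regressions on estimated covariates. Minimax rates for other two-step problems with independent data are given by Kennedy, Balakrishnan, Robins and Wasserman (2024) under H\"older conditions, and by Balakrishnan, Kennedy and Wasserman (2023) and Gu, Yin, Cai and Fan (2026) without such structure. We take our framework from Escanciano (2020), but do not use its results. Its stated order $(nh^d)^{-1/2}$ for the uniform stochastic error is too small even for independent data and a single known regressor; see Gin\'e and Guillou (2002).

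Our estimator corrects a kernel average for the first-order effect of estimating $W$, which is the effect identified by Hahn and Ridder (2013) and Mammen et al.\ (2012). Two difficulties arise. First, under an arbitrary design $W$ cannot be estimated in the sup norm, yet its error must be controlled on the thin sets where a kernel is nonzero. We combine tests at all resolutions, in the tradition of Birg\'e (1983) and Yatracos (1985), to obtain one first step whose entire error distribution is controlled (Lemma \ref{first}).

Second, the correction involves $\E[\varphi(Z_t)|X_t]$, which cannot be estimated at any rate here. As in Hirshberg and Wager (2021) and H\'ebert-Johnson, Kim, Reingold and Rothblum (2018), we replace it by weights that only balance the class $\cW$. Weights computed from all the $X_t$ at once can be correlated with the first-step errors in a time series. We therefore generate them sequentially, by a repeated game (Freund and Schapire, 1999) against chained exponential weights (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015). The weights move slowly, which makes polynomial mixing sufficient (Lemma \ref{slow}). Agarwal and Duchi (2013) use the stability of online algorithms in a related way.

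We use the following notation. The Euclidean norm is $|\cdot|$ and the sup norm is $\|\cdot\|_\infty$. The covering number $N(\varepsilon,\mathcal G,\|\cdot\|)$ is the least cardinality of an $\varepsilon$-net of $\mathcal G$ contained in $\mathcal G$. The H\"older ball $C^r_M(\mathcal S)$ consists of the functions whose derivatives up to order $\lceil r\rceil-1$ are bounded by $M$, those of the highest order being H\"older with exponent $r-\lceil r\rceil+1$ and constant $M$. We write $Pg=\int g\,dP$ and $\varepsilon_j=2^{-j}$. The letters $C$ and $c$ stand for positive constants that depend only on the kernel and on the constants in the assumptions, and that can differ between occurrences.

\section{Uniform Rate Results}

We observe $Z_t=(Y_t,S_t,X_t)$, $1\le t\le n$, with values in $\mathbb R^q\times\mathbb R^d\times\mathcal S_X$, where $\mathcal S_X\subset\mathbb R^p$ is a Borel set. The law of $Z_t$ is $P$, and a generic value is $z=(y,s,x)$. A set $A\subset\mathcal S_X$ is identified with $\{z:x\in A\}$. With $\mathcal F_i^j=\sigma(Z_t:i\le t\le j)$, the mixing coefficients are
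\[
\beta_j=\E\sup_{B\in\mathcal F_j^\infty}|\Prob(B|\mathcal F_{-\infty}^0)-\Prob(B)|.
\]
The regressor is $W(X_t):=\E[S_t|X_t]$, for instance a propensity score or an expected return. Let $f_W$ be its density. For $\varphi$ in a class $\Upsilon$, the targets are
\[
m_\varphi(w):=\E[\varphi(Z_t)|W(X_t)=w]\quad\text{and}\quad T_\varphi(w):=m_\varphi(w)f_W(w),\qquad w\in\mathcal I:=[-1,1]^d.
\]
Fix a constant $M\ge1$.

\begin{assumption}\label{dgp}
$\{Z_t\}_{t\in\mathbb Z}$ is strictly stationary and $\beta_j\le Mj^{-b}$ for $j\ge1$, where $b>\delta/(\delta-2)$ and $2<\delta<\infty$.
\end{assumption}

\begin{assumption}\label{classes}
For all $0<\varepsilon\le1$: (i) $W$ belongs to a known class $\cW$ of measurable maps bounded by $M$, and $\log N(\varepsilon,\cW,\|\cdot\|_\infty)\le M\varepsilon^{-v}$, where $v>0$; (ii) there is a known function $G(z)\ge\max\{1,|s|\}$ with $|\varphi|\le G$ for all $\varphi\in\Upsilon$ and $\E[G(Z_t)^\delta|X_t]\le M$, and $\log N(\varepsilon,\Upsilon,\|\cdot/G\|_\infty)\le M\varepsilon^{-v_\varphi}$, where $0<v_\varphi<2$.
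\end{assumption}

\begin{assumption}\label{smooth}
$f_W\le M$, and $T_\varphi\in C^r_M((-2,2)^d)$ for all $\varphi\in\Upsilon$, where $r>0$.
\end{assumption}

Assumption \ref{dgp} is the mixing condition of Escanciano (2020). For bounded variables it allows any $b>1$. Assumption \ref{classes}(i) is that paper's sup-norm entropy condition without the restriction $v<1$. The first-step errors may be serially correlated and may affect future covariates. Assumption \ref{classes}(ii) is stronger than its counterpart there, since it uses a conditional moment of order $\delta$ and a weighted sup norm in place of $L_2$ brackets. Assumption \ref{smooth} is weaker, since it concerns only the true $W$.

Put $\kappa:=1+1/b$ and
\begin{equation}\label{Lambda}
\Lambda:=\max\{2r+2,\ (r+1)v,\ (r+2)(1+v/2),\ \kappa r+2+v\}.
\end{equation}
Call the parameters \emph{critical} if $v=2/b$ and $b\le1+2/r$. In that case $\kappa=1+v/2$ and the last two entries of (\ref{Lambda}) both equal $\Lambda$. Define the rate
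\[
d_n:=h_n^r,\qquad
h_n:=\begin{cases}\{(\log n)^\kappa/n\}^{1/(\kappa d+\Lambda)}&\text{for critical parameters,}\\ n^{-1/(\kappa d+\Lambda)}&\text{otherwise.}\end{cases}
\]
The estimator is built in three steps.

\medskip\noindent\emph{Step 1: the index.} Let $P_n$ be the empirical measure of the first $\lfloor n/2\rfloor$ observations, and let $\cW_j$ be a minimal $\varepsilon_j$-net of $\cW$. Put
\[
\rho(\varepsilon)=(n\varepsilon^{2+v})^{-1/\kappa},\qquad \rho_j=\rho(\varepsilon_j),\qquad B_j=(M/\varepsilon_j)^{1/(\delta-1)},\qquad s^{(j)}=s\,1(|s|\le B_j).
\]
Let $J_1$ be the largest $j$ with $\rho_j\le1$. To each pair $V,V'\in\cW_j$ attach the set $D=\{|V-V'|>9\varepsilon_j\}$ and the map $g=1_D(V-V')/|V-V'|$. Let $\hW$ minimize, over $U\in\cW_{J_1}$,
\[
\mathcal C(U):=\max_{0\le j\le J_1}\ \max_{V,V'\in\cW_j}\frac{|P_n[g^\top(s^{(j)}-U)]|-3\varepsilon_jP_n(D)}{\varepsilon_j\rho_j}.
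\]

\noindent\emph{Step 2: a corrected kernel average.} Let $K\in C^\infty(\mathbb R^d)$ be supported in $[-1,1]^d$, integrate to one, and have vanishing moments of all orders strictly between $0$ and $r$. Put $h=1/\lceil1/h_n\rceil$ and
\[
K_w(x)=K\Big(\frac{\hW(x)-w}{h}\Big),\qquad \dot K_w(x)=(\nabla K)\Big(\frac{\hW(x)-w}{h}\Big).
\]
Define the finite sets of functions $\mathcal D_0=\{\pm\dot K_w^\top(V-\hW):V\in\cW_0\}$ and, for $j\ge1$,
\[
\mathcal D_j=\{\pm\dot K_w^\top(V-V'):V\in\cW_j,\ V'\in\cW_{j-1},\ \|V-V'\|_\infty\le3\varepsilon_j\}.
\]
Take a function $\phi$ with $|\phi|\le G$ and a block of $k$ consecutive observations, relabelled $Z_1,\dots,Z_k$. Set
\[
\bar v=\frac{\Lambda}{r+1},\qquad e_k=(kh^{\kappa d})^{-1/\bar v},\qquad \sigma^2=h^{d(1-1/b)},\qquad \eta_j=\frac{2^{j(1+v/2)}}{\sigma\sqrt k},
\]
and let $J$ be the least $j\ge0$ with $\varepsilon_j\le e_k$. Starting from $\mu_1\equiv0$, define residuals $R_t=\phi(Z_t)-\mu_t(X_t)$ and functions of $x$
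\[
H_t=\sum_{j=0}^J\frac{\sum_{g\in\mathcal D_j}g\,\exp\{\eta_j\sum_{i<t}R_ig(X_i)\}}{\sum_{g\in\mathcal D_j}\exp\{\eta_j\sum_{i<t}R_ig(X_i)\}},\qquad \mu_{t+1}=\big[\mu_t+k^{-1/2}H_t\big]_{-M}^{M},
\]
where the brackets denote pointwise truncation to $[-M,M]$. The block returns
\begin{equation}\label{block}
\widehat\Gamma_w(\phi):=\frac1k\sum_{t=1}^k\Big\{\phi(Z_t)K_w(X_t)+\frac1h\,\mu_t(X_t)\dot K_w(X_t)^\top\big(S_t-\hW(X_t)\big)\Big\}.
\end{equation}

\noindent\emph{Step 3: medians.} Let $I$ be the least $i$ with $\varepsilon_i\le h^r$. For $0\le i\le I$, let $\varphi_i$ be a point nearest to $\varphi$ in a minimal $\varepsilon_i$-net of $\Upsilon$. Put $\varphi_{-1}=0$ and $\phi_i=(\varphi_i-\varphi_{i-1})/(3\varepsilon_i)$, so that $|\phi_i|\le G$. For each $i$, place $L_i=\lceil16b\,2^{iv_\varphi}\rceil$ blocks of length $k_i=\lfloor n/(4L_i)\rfloor$ in the second half of the sample, each preceded by a gap of length $k_i$. Writing $\operatorname{med}_i$ for the median over these blocks, define
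\[
\widehat T_\varphi(w):=h^{-d}\sum_{i=0}^I3\varepsilon_i\operatorname{med}_i\widehat\Gamma_w(\phi_i),\qquad w\in\mathcal I\cap h\mathbb Z^d.
\]
At any other $w\in\mathcal I$, use tensor-product Lagrange interpolation on a nearest cube of $(\lceil r\rceil+1)^d$ adjacent grid points.

\begin{theorem}\label{upper}
Under Assumptions \ref{dgp}--\ref{smooth},
\[
\sup_{\varphi\in\Upsilon}\ \sup_{w\in\mathcal I}|\widehat T_\varphi(w)-T_\varphi(w)|=O_{\Prob}(d_n),
\]
uniformly over all processes and classes that satisfy the assumptions with the same constants.
\end{theorem}

When $1\in\Upsilon$, the regression estimator is $\widehat m_\varphi:=\widehat T_\varphi/\widehat T_1$.

\begin{corollary}\label{ratio}
Suppose in addition that $1\in\Upsilon$, and let $\tau_n>0$ satisfy $d_n/\tau_n\to0$. Then
\[
\sup_{\varphi\in\Upsilon}\ \sup_{w\in\mathcal I:\,f_W(w)\ge\tau_n}|\widehat m_\varphi(w)-m_\varphi(w)|=O_{\Prob}(d_n/\tau_n).
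\]
\end{corollary}

The rate cannot be improved, even at one point, for one dependent variable, and with a known design.

\begin{theorem}\label{lower}
Let $b,\delta,r,v,d$ be as above, $q=1$ and $\Upsilon=\{1,y\}$. There are a class $\cW$ of maps on $[-2,2]^d\times[0,1]^2$, not depending on $n$, and constants $M$ and $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde m}\ \sup_{\Prob}\ \Prob\big(|\widetilde m-m_y(0)|\ge c\,d_n\big)\ge1/3.
\]
The infimum is over all estimators. The supremum is over the processes that satisfy Assumptions \ref{dgp}--\ref{smooth} and have $X_t$ uniform, $Y_t$ and $S_t$ bounded, and $f_W\ge1/M$ on $\mathcal I$. The same holds with $T_y(0)$ in place of $m_y(0)$.
\end{theorem}

The four entries of (\ref{Lambda}) come from four obstructions. The first is a small shift of the index that is correlated with the dependent variable. The second is a shift of this kind whose pattern is too complex to be found, so that it is mistaken for correlation between the errors in $Y_t$ and $S_t$. The third is an undetectable symmetric spread of the index. The fourth is a larger spread on a rare and persistent part of the sample space. It can exceed the other three only if $b<1+2/r$.

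If $W$ is known, one can put $\hW=W$ and drop the second term of (\ref{block}), and our proof gives the rate $n^{-r/(\kappa d+2r)}$. Since $\Lambda\ge2r+2$, no entropy condition of the form in Assumption \ref{classes}(i) secures this oracle rate. For independent data, the proofs apply with $1/b=0$ and without coupling. They show that $n^{-r/(d+\Lambda)}$, with $\kappa=1$ in (\ref{Lambda}), is then the optimal rate at a fixed $w$.

Theorem \ref{lower} concerns a least favorable class. In the first regime, $v\le\min\{2r/(r+2),\,r(1-1/b)\}$, the lower bound also holds for linear indices and for large H\"older balls with $p>d$ when the design is unrestricted; see the end of its proof. In the other regimes, classes with additional structure may permit faster rates, and we do not determine them. Our estimator uses the constants in the assumptions and nets of exponential size. It is meant to establish what is attainable rather than to be computed.

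\section{Application to Conditional Expected Shortfall}

Scaillet (2005) and Cai and Wang (2008) estimate Expected Shortfall given observed covariates, and Escanciano (2020) conditions on a linear index. We condition on the unknown index $W(X_t)$. Let $Y_t$ be a vector of returns, $a$ a portfolio with $|a|\le1$, and $\alpha\in(0,1)$ a tail probability.

\begin{assumption}\label{returns}
$\E[(|Y_t|+|S_t|)^\delta|X_t]\le M_1$ for a constant $M_1\ge1$.
\end{assumption}

By Markov's inequality, the conditional Value-at-Risk of the loss $-a^\top Y_t$ is at most $\bar u:=M_1/\min\{\alpha,1-\alpha\}$ in absolute value. By the formula of Rockafellar and Uryasev (2002), the Expected Shortfall given $W(X_t)=w$ is therefore
\[
CES_a(w)=\inf_{|u|\le\bar u}\{u+\alpha^{-1}m_{\varphi_{a,u}}(w)\},\qquad \varphi_{a,u}(z)=\max\{-a^\top y-u,0\}.
\]
Let $\Upsilon$ consist of the constant $1$ and all $\varphi_{a,u}$ with $|a|\le1$ and $|u|\le\bar u$. Define $\widehat{CES}_a$ by replacing $m$ with $\widehat m$.

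\begin{theorem}\label{ES}
Let Assumptions \ref{dgp}, \ref{classes}(i), \ref{smooth} and \ref{returns} hold, with $f_W\ge1/M$ on $\mathcal I$. Then
\[
\sup_{|a|\le1}\ \sup_{w\in\mathcal I}|\widehat{CES}_a(w)-CES_a(w)|=O_{\Prob}(d_n).
\]
For the class $\cW$ of Theorem \ref{lower} and suitable $M_1$ and $M$, no estimator achieves $o_{\Prob}(d_n)$ uniformly under these conditions.
\end{theorem}

\section{Proofs}

We use the coupling lemma of Berbee (1979) in the following form. Suppose that successive blocks of observations are separated by gaps of length at least $\ell$. On an enlarged space there are independent blocks with the same laws, such that the first is unchanged and each of the others differs from its original with probability at most $\beta_\ell$.

Let $P^{(j)}$ be the conditional law of $Z_j$ given $\mathcal F_{-\infty}^0$, and let $|P^{(j)}-P|$ be the variation measure of $P^{(j)}-P$. For $A\subset\mathcal S_X$ put $G_A=G1_A$ and
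\[
Q(A):=PG_A^2+\sum_{j\ge1}\E\Big[(1+G_A(Z_0))\int G_A\,d|P^{(j)}-P|\Big].
\]
The set function $Q$ is superadditive on disjoint sets. Parts (i) and (ii) of the next lemma are variants of the covariance bounds in Doukhan, Massart and Rio (1995) and Viennet (1997).

\begin{lemma}\label{slow}
Let Assumptions \ref{dgp} and \ref{classes}(ii) hold.

(i) $Q(A)\le CP(A)^{1-1/b}$.

(ii) If $|g|\le G_A$, then $\operatorname{Var}(\sum_{t=1}^kg(Z_t))\le2kQ(A)$.

(iii) Let $F_t(\cdot)$ be functions that depend measurably on $Z_1,\dots,Z_{t-1}$. Suppose that $|F_t|\le G_A$ and
\begin{equation}\label{speed}
|F_{t+1}-F_t|\le\theta\,(1+G_A(Z_t))\,G_A
\end{equation}
for a constant $\theta$. Then
\[
\E\Big|\sum_{t=1}^k\{F_t(Z_t)-PF_t\}\Big|\le C\sqrt{kQ(A)}+k\theta Q(A).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{slow}}: Consider the measure $\nu_j(dz,dz')=\E[1(Z_0\in dz)\,|P^{(j)}-P|(dz')]$. Its mass is at most $2\beta_j$, and both of its marginals are at most $2P$. Hence it gives $\{z'\in A\}$ mass at most $2\min\{\beta_j,P(A)\}$. Since $G\ge1$ and $PG_A^\delta\le MP(A)$, H\"older's inequality yields
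\[
\int(1+G_A(z))G_A(z')\,d\nu_j\le CP(A)^{2/\delta}\min\{j^{-b},P(A)\}^{1-2/\delta}.
\]
Summing over $j$, and using $b(1-2/\delta)>1$, gives (i). Part (ii) follows from
\[
\operatorname{Cov}(g(Z_0),g(Z_j))=\E[g(Z_0)(P^{(j)}-P)g].
\]

For (iii), write $Q=Q(A)$, which we may assume positive. Let $\zeta_t=F_t(Z_t)-PF_t$ and $\Sigma_t=\zeta_1+\dots+\zeta_t$. Then $|\zeta_t|\le M(1+G_A(Z_t))$ and $\E\zeta_t^2\le4Q$. Put $\gamma=\sqrt{kQ}$ and $\Phi(u)=(u^2+\gamma^2)^{1/2}$, so that $|\Phi'|\le1$ and $0\le\Phi''\le1/\gamma$.

The functions $\widetilde F_t=\Phi'(\Sigma_{t-1})F_t$ satisfy $\widetilde F_1=0$, and they satisfy (\ref{speed}) with $\theta+M/\gamma$ in place of $\theta$. Write $\widetilde F_t=\sum_{i<t}(\widetilde F_{i+1}-\widetilde F_i)$. The $i$th increment is $\mathcal F_{-\infty}^i$-measurable. Conditioning each increment on its own $\sigma$-algebra and using stationarity, we get
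\[
|\E[\Phi'(\Sigma_{t-1})\zeta_t]|=|\E[\widetilde F_t(Z_t)-P\widetilde F_t]|\le(\theta+M/\gamma)Q.
\]
Taylor's formula now gives $\E|\Sigma_k|\le\E\Phi(\Sigma_k)\le\gamma+k(\theta+M/\gamma)Q+2kQ/\gamma$. \QED

\begin{lemma}\label{first}
Let Assumptions \ref{dgp} and \ref{classes} hold. For each $\gamma>0$ there is a constant $C_\gamma$ such that, with probability at least $1-\gamma$,
\begin{equation}\label{weak}
P\big(x:|\hW(x)-W(x)|>\varepsilon\big)\le C_\gamma\,(n\varepsilon^{2+v})^{-1/\kappa}\quad\text{for all }\varepsilon>0.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{first}}: Let $W^{(j)}(X_t)=\E[S_t^{(j)}|X_t]$. Then $|W^{(j)}-W|\le MB_j^{1-\delta}=\varepsilon_j$ almost surely. Let $\lambda\ge1$, and consider the event that, for all $j\le J_1$ and all pairs in $\cW_j$,
\begin{equation}\label{event}
\max\Big\{\big|P_n[g^\top(s^{(j)}-W^{(j)})]\big|,\ |P_n(D)-P(D)|\Big\}\le u:=\frac{\varepsilon_j}{4}\max\{P(D),\lambda\rho_j\}.
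\end{equation}
We first show that its probability tends to one as $\lambda\to\infty$, uniformly in $n$.

The functions $g^\top(s^{(j)}-W^{(j)})$ and $1_D$ are bounded by $2B_j$ and by $CG_D$, and the first has mean zero. For fixed $j$, cut the first half of the sample into blocks of length $\ell=\lceil(\varepsilon_jB_j)^{-1}\rho_j^{-1/b}\rceil$, the last possibly shorter. Couple the odd blocks and the even blocks separately. All the averages at level $j$ then change by at most $4B_j$ times the fraction of altered observations. This bound has mean at most
\[
4B_j\beta_\ell\le CB_j(\varepsilon_jB_j)^b\rho_j\le C\varepsilon_j^{1+\iota}\rho_j,\qquad \iota=\frac{b(\delta-2)-\delta}{\delta-1}>0.
\]
It therefore exceeds $\lambda\varepsilon_j\rho_j/8$ with probability at most $C\varepsilon_j^\iota/\lambda$.

By Bernstein's inequality and Lemma \ref{slow}(i)--(ii), a coupled average deviates from its mean by more than $u/2$ with probability at most
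\[
4\exp\Big(-c\min\Big\{\frac{nu^2}{P(D)^{1-1/b}},\frac{nu}{\ell B_j}\Big\}\Big)\le4\exp(-c\lambda n\varepsilon_j^2\rho_j^\kappa)=4\exp(-c\lambda\varepsilon_j^{-v}).
\]
There are at most $\exp(2M\varepsilon_j^{-v})$ pairs. Summing over pairs and levels proves the claim.

Now assume (\ref{event}). If $P(D)\ge\lambda\rho_j$, then $P_n(D)\ge\frac34P(D)$. So in all cases $u\le\varepsilon_j(P_n(D)+\lambda\rho_j)$. Let $\overline W\in\cW_{J_1}$ be within $\varepsilon_{J_1}$ of $W$. Since $|W^{(j)}-\overline W|\le2\varepsilon_j$, we obtain $\mathcal C(\hW)\le\mathcal C(\overline W)\le\lambda$.

Fix $j\le J_1$, and choose $V,V'\in\cW_j$ within $\varepsilon_j$ of $\hW$ and $\overline W$, respectively. For this pair,
\[
7\varepsilon_jP_n(D)\le P_n[g^\top(\hW-\overline W)]\le6\varepsilon_jP_n(D)+2\lambda\varepsilon_j\rho_j.
\]
Hence $P_n(D)\le2\lambda\rho_j$, and so $P(D)\le3\lambda\rho_j$. The set $D$ contains $\{|\hW-W|>12\varepsilon_j\}$, which gives (\ref{weak}) at $\varepsilon=12\varepsilon_j$. The other values of $\varepsilon$ follow by monotonicity, because $|\hW-W|\le2M$ and $\rho_{J_1}\ge c$. \QED

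The functions $K_w$ and $\dot K_w$ vanish outside $A_w:=\{x:\hW(x)\in w+(-h,h)^d\}$. The statistic (\ref{block}) estimates
\[
\Gamma_w(\phi):=P\big[\phi\,\{K_w+h^{-1}\dot K_w^\top(W-\hW)\}\big].
\]

\begin{lemma}\label{balance}
Let Assumptions \ref{dgp} and \ref{classes} hold. Treat $\hW$ as a fixed element of $\cW$, and suppose that $P(A_w)\le C_0h^d$, $|\phi|\le G$ and $kh^{\kappa d}\ge1$. There is a constant $C$, depending also on $C_0$, such that for all $\lambda\ge1$,
\[
\Prob\Big(h^{1-d}|\widehat\Gamma_w(\phi)-\Gamma_w(\phi)|>C\lambda e_k\Big)\le\frac{\sqrt{Q(A_w)}}{\sigma\lambda}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{balance}}: Write $A=A_w$ and $Q=Q(A)$, so that $Q\le C\sigma^2$ by Lemma \ref{slow}(i). Put
\[
\mathcal E=\sum_{j=0}^J2^{j(v/2-1)},\qquad \theta=\sum_{j=0}^J\eta_j4^{-j}=\frac{\mathcal E}{\sigma\sqrt k}.
\]
By (\ref{Lambda}), $\bar v\ge\max\{2,v\}$, and $\bar v=2$ forces $v<2$. Hence $1\le\mathcal E\le Ce_k^{1-\bar v/2}$. Since $\sigma\sqrt k=kh^de_k^{\bar v/2}$,
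\begin{equation}\label{dudley}
\mathcal E\sigma\sqrt k\le Ckh^de_k.
\end{equation}

Let $u=\dot K_w^\top(W-\hW)$ and $F_t'=h\phi K_w+\phi u+\mu_t\dot K_w^\top(s-W)$. Because $W(X_t)=\E[S_t|X_t]$, we have $PF_t'=h\Gamma_w(\phi)$. Therefore
\begin{equation}\label{split}
kh\{\widehat\Gamma_w(\phi)-\Gamma_w(\phi)\}=\sum_t\{F_t'(Z_t)-PF_t'\}-\sum_tR_tu(X_t).
\end{equation}

We bound the last sum along each path. Every $g\in\mathcal D_j$ satisfies $|g|\le C\varepsilon_j1_A$, so $|R_tg(X_t)|\le C\varepsilon_jG_A(Z_t)$. Also $\log|\mathcal D_j|\le C2^{jv}$. Let $H_{t,j}$ be the $j$th summand of $H_t$. Apply Hoeffding's lemma to each increment of $\log\sum_{g\in\mathcal D_j}\exp\{\eta_j\sum_{i\le t}R_ig(X_i)\}$. This gives the usual exponential weights inequality
\[
\max_{g\in\mathcal D_j}\sum_tR_tg(X_t)\le\sum_tR_tH_{t,j}(X_t)+\frac{C2^{jv}}{\eta_j}+C\eta_j4^{-j}\sum_tG_A(Z_t)^2.
\]
Each of $u$ and $-u$ is within $Ce_k1_A$ of a sum $g_0+\dots+g_J$ with $g_j\in\mathcal D_j$. With $F_t=(\phi-\mu_t)H_t$, summation over $j$ thus yields
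\begin{equation}\label{regret}
\Big|\sum_tR_tu(X_t)\Big|\le\sum_tF_t(Z_t)+C\mathcal E\sigma\sqrt k+C\theta\sum_tG_A(Z_t)^2+Ce_k\sum_tG_A(Z_t).
\end{equation}

Next let $\mu(x)=\E[\phi(Z_t)|X_t=x]$, which lies in $[-M,M]$. At every $x$,
\[
(\mu_{t+1}-\mu)^2\le(\mu_t-\mu)^2-2k^{-1/2}(\mu-\mu_t)H_t+H_t^2/k.
\]
Since $|H_t|\le C1_A$, summing over $t$ gives $\sum_t(\mu-\mu_t)H_t\le C\sqrt k\,1_A$. Integrating with respect to $P$,
\begin{equation}\label{descent}
\sum_tPF_t\le Ch^d\sqrt k\le C\sigma\sqrt k.
\end{equation}
Combining (\ref{dudley})--(\ref{descent}) with $PG_A\le Ch^d$ and $e_k\le1$, we get
\[
kh|\widehat\Gamma_w(\phi)-\Gamma_w(\phi)|\le Ckh^de_k+C\,\Xi,
\]
where
\begin{align*}
\Xi={}&\Big|\sum_t\{F_t'(Z_t)-PF_t'\}\Big|+\Big|\sum_t\{F_t(Z_t)-PF_t\}\Big|\\
&+\Big|\sum_t\{G_A(Z_t)-PG_A\}\Big|+\theta\sum_tG_A(Z_t)^2.
\end{align*}

It remains to bound $\E\Xi$. If each exponent in a vector of exponential weights changes by at most $a$, the normalized weights change by at most $2a$ in $\ell_1$, as one sees by differentiating along the segment. Hence $|H_{t+1}-H_t|\le C\theta G_A(Z_t)1_A$. Also $|\mu_{t+1}-\mu_t|\le Ck^{-1/2}\le C\theta$. So Lemma \ref{slow}(iii) applies to constant multiples of $F_t$, $F_t'$ and $G_A$, and
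\[
\E\Xi\le C\big(\sqrt{kQ}+k\theta Q\big)\le C\mathcal E\sqrt{kQ}\le Ckh^de_k\sqrt Q/\sigma.
\]
Markov's inequality completes the proof. \QED

\noindent\textbf{Proof of Theorem \ref{upper}}: We work on the event (\ref{weak}) and let constants depend on $\gamma$. Put $\bar n=nh^{\kappa d}$. Then $\bar n\asymp h^{-\Lambda}$, except for critical parameters, where $\bar n\asymp h^{-\Lambda}(\log n)^\kappa$. Put also
\[
\vartheta=(2+v)/\kappa>1,\qquad \omega=h^{-1}\bar n^{-1/(2+v)},
\]
so that $\rho(ht)=h^d(\omega/t)^\vartheta$. The last two entries of (\ref{Lambda}) give
\begin{equation}\label{omega}
\omega^2\le Ch^r\quad\text{and}\quad\omega^\vartheta\le Ch^r.
\end{equation}
In particular, $P(A_w)\le M(4h)^d+C\rho(h)\le Ch^d$ for every $w$.

We begin with the bias. Let $\Delta=|\hW-W|$. The function
\[
K\Big(\frac{W-w}{h}\Big)-K_w-h^{-1}\dot K_w^\top(W-\hW)
\]
is at most $C\min\{\Delta^2/h^2,\Delta/h\}$ in absolute value. Where $\Delta\le h$, it vanishes unless $W\in w+[-2h,2h]^d$, a set of probability at most $Ch^d$. Using $\E[G(Z_t)|X_t]\le M$ and (\ref{weak}), we get, uniformly in $\varphi$ and $w$,
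\begin{equation}\label{remainder}
h^{-d}\Big|P\Big[\varphi K\Big(\frac{W-w}{h}\Big)\Big]-\Gamma_w(\varphi)\Big|\le C\int_0^1t\min\{1,(\omega/t)^\vartheta\}\,dt+C\int_1^\infty(\omega/t)^\vartheta dt.
\end{equation}
If $\vartheta\ne2$, the right side is at most $C(\omega^2+\omega^\vartheta)\le Ch^r$. If $\vartheta=2$, that is, $v=2/b$, it is at most $C\omega^2\log n$. For critical parameters, $\omega^2\le Ch^r/\log n$. For noncritical parameters with $v=2/b$, we have $\Lambda>(r+2)(1+v/2)$, so the first bound in (\ref{omega}) has a power of $h$ to spare. Thus (\ref{remainder}) is $O(h^r)$ in all cases.

Next, $h^{-d}P[\varphi K((W-w)/h)]=\int T_\varphi(w+hu)K(u)\,du$, which equals $T_\varphi(w)+O(h^r)$ by Assumption \ref{smooth}. Moreover, $|T_\varphi-T_{\varphi_I}|\le C\varepsilon_I\le Ch^r$. Since $\varphi_I=\sum_i3\varepsilon_i\phi_i$,
\begin{equation}\label{bias}
\sup_{\varphi\in\Upsilon}\ \sup_{w\in\mathcal I}\Big|h^{-d}\sum_{i=0}^I3\varepsilon_i\Gamma_w(\phi_i)-T_\varphi(w)\Big|\le Ch^r.
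\end{equation}

We turn to the stochastic part. Enumerate the grid points $w_1,w_2,\dots$ in decreasing order of $Q(A_w)$. Among the first $l$ points, at least $2^{-d}l$ have the same parities of the coordinates of $w/h$, and their sets $A_w$ are disjoint. Superadditivity and Lemma \ref{slow}(i) give $2^{-d}l\,Q(A_{w_l})\le C(lh^d)^{1-1/b}$, that is,
\begin{equation}\label{rank}
\sqrt{Q(A_{w_l})}/\sigma\le Cl^{-1/(2b)}.
\end{equation}
This decay is the reason why uniformity in $w$ costs no logarithm.

For $i\le I$ and large $n$ we have $k_ih^{\kappa d}\ge c\,\bar n2^{-iv_\varphi}\ge ch^{-2}$. At each level $i$, couple the $L_i$ blocks with blocks that are independent of each other and of the first half of the sample. By Markov's inequality, the probability that at some level more than a quarter of the blocks are altered is at most $4\sum_{i\le I}\beta_{k_i}=o(1)$.

Outside this event, suppose that
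\[
h^{1-d}|\operatorname{med}_i\widehat\Gamma_{w_l}(\phi_i)-\Gamma_{w_l}(\phi_i)|>C\lambda e_{k_i}.
\]
Then at least a quarter of the coupled blocks have an error exceeding the same bound. Given $\hW$, by Lemma \ref{balance} and (\ref{rank}), this has probability at most $2^{L_i}(Cl^{-1/(2b)}/\lambda)^{L_i/4}$ for large $\lambda$. As $\varphi$ varies, $\phi_i$ takes at most $e^{ML_i}$ values. Since $L_i/4\ge4b$, the sum of these probabilities over $i$, $\phi_i$ and $l$ is at most
\[
\sum_{i\ge0}(C/\lambda)^{L_i/4}\sum_{l\ge1}l^{-2},
\]
which tends to zero as $\lambda\to\infty$. Hence, with probability as close to one as we wish, the stochastic error at all grid points and for all $\varphi$ is at most
\[
C\lambda h^{-1}\sum_{i=0}^I\varepsilon_ie_{k_i}\le C\lambda h^{-1}\bar n^{-1/\bar v}\sum_{i\ge0}2^{-i(1-v_\varphi/\bar v)}\le C\lambda h^r.
\]
Here we used $v_\varphi<2\le\bar v$ and $\bar n^{-1/\bar v}\le Ch^{r+1}$.

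Together with (\ref{bias}), this proves the theorem on the grid. The interpolation weights are bounded and reproduce the Taylor polynomial of $T_\varphi$, so the bound extends to $\mathcal I$. \QED

\noindent\textbf{Proof of Corollary \ref{ratio}}: We have $|m_\varphi|\le M$ and
\[
\widehat m_\varphi-m_\varphi=\{(\widehat T_\varphi-T_\varphi)-m_\varphi(\widehat T_1-f_W)\}/\widehat T_1.
\]
By Theorem \ref{upper} the numerator is $O_{\Prob}(d_n)$ uniformly, and $\widehat T_1\ge\tau_n/2$ on the set in question with probability tending to one. \QED

\noindent\textbf{Proof of Theorem \ref{lower}}: For critical parameters we are in case (e). Otherwise we are in case (a), (b), (c) or (d) according as the first, second, third or fourth entry of (\ref{Lambda}) is maximal, with ties broken arbitrarily. For each small dyadic $h$ we construct a null law $P_0$ and alternatives $P_\theta$, and then turn them into time series.

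\emph{The indices.} Let $X=(\xi,x',x'')$ be uniform on $[-2,2]^d\times[0,1]^2$. Let $\chi_1,\chi_2,\dots$ be the nonconstant Walsh functions on $[0,1]$. They take the values $\pm1$, have mean zero, and are orthonormal. Let $\psi$ be smooth and compactly supported in $(-1,1)^d$, with $|\psi|\le1$ and $\psi(u)=u_1$ near zero. Choose $0<c_0\le1/2$ with $c_0\|\partial_1\psi\|_\infty\le1/2$. For $l\ge1$ define the disjoint layers
\[
\mathcal B_l=\{\xi\in[-h,h]^d,\ x'\in I_l\},\qquad I_l=(4^{-l},2\cdot4^{-l}],
\]
which have probabilities $\pi_l=(h/2)^d4^{-l}$. Put $L=\lfloor(r/2)\log_2(1/h)\rfloor$. The set $\mathcal L$ of layers that we use is $\{1\}$ in cases (a)--(c), $\{L\}$ in case (d), and $\{1,\dots,L\}$ in case (e). The amplitudes are
\[
\tau_1=c_0h^r\ \text{ in (a), (b)},\qquad \tau_l=c_02^lh^{r/2}|\mathcal L|^{-1/2}\ \text{ in (c)--(e)},
\]
and they never exceed $c_0$. Let $\theta=(\theta_l)_{l\in\mathcal L}$ with $\theta_l\in\{1,\dots,N_l\}$, where $N_1=1$ in case (a) and $N_l=\lceil\exp\{(h\tau_l)^{-v}\}\rceil$ otherwise. With $\mathbf e$ the first unit vector of $\mathbb R^d$, set
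\[
W_0(x)=\xi,\qquad W_\theta(x)=\xi+h\psi(\xi/h)\sum_{l\in\mathcal L}\tau_l\chi_{\theta_l}(x'')1(x'\in I_l)\,\mathbf e.
\]

Let $\cW$ consist of $W_0$ and of all the $W_\theta$, for all small dyadic $h$. The maps with $h\le\varepsilon$ are within $\varepsilon$ of $W_0$. There are at most $1+\log_2(1/\varepsilon)$ other values of $h$. For each of them, an $\varepsilon$-net is obtained by specifying $\theta_l$ only when $2h\tau_l>\varepsilon$. The $\tau_l$ form a geometric sequence, so $\log N(\varepsilon,\cW,\|\cdot\|_\infty)\le C\varepsilon^{-v}$.

\emph{The marginal laws.} Define the conditional means of $Y$ by
\[
\begin{array}{ll}
\text{(a)}&\mu_0=\mu_\theta=\tfrac14\chi_1(x'')1_{\mathcal B_1},\\[2pt]
\text{(b)}&\mu_0=0,\quad\mu_\theta=\tfrac14\chi_{\theta_1}(x'')1_{\mathcal B_1},\\[2pt]
\text{(c)--(e)}&\mu_0=\mu_\theta=\tfrac14\sum_{l\in\mathcal L}1(x'\in I_l).
\end{array}
\]
Given $X=x$ and a pair $(W,\mu)$, draw $(Y,\varsigma)\in\{-1,1\}^2$ with probabilities
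\[
\tfrac14\{1+y\mu(x)+\varsigma\,\mathbf e^\top W(x)/8\}\ge\tfrac18,
\]
and put $S=(8\varsigma,\xi_2,\dots,\xi_d)$. Then $\E[S|X]=W(X)$ and $\E[Y|X]=\mu(X)$. This defines $P_0$ and $P_\theta$, and Assumption \ref{classes} holds with a constant $G$.

For $|\tau|\le c_0$, the map $u\mapsto u+\tau\psi(u)\mathbf e$ is a diffeomorphism that equals the identity outside $(-1,1)^d$. Let $F(\tau,u)$ be the Jacobian of its inverse. It is smooth, lies in $[2/3,2]$, and satisfies $F(0,u)=1$ and $F(\tau,0)=1/(1+\tau)$. Put
\begin{align*}
E_+(w)&=\sum_{l\in\mathcal L}4^{-l}\Big\{\frac{F(\tau_l,w/h)+F(-\tau_l,w/h)}2-1\Big\},\\
E_-(w)&=\frac{F(\tau_1,w/h)-F(-\tau_1,w/h)}2,
\end{align*}
where $E_-$ is used only in (a) and (b). On $(-2,2)^d$, the density of the index is $4^{-d}$ under $P_0$ and $4^{-d}(1+E_+)$ under $P_\theta$. The function $T_y$ is
\[
\begin{array}{lll}
\text{(a), (b)}&0\ \text{ under }P_0,&4^{-d-2}E_-\ \text{ under }P_\theta,\\[2pt]
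\text{(c)--(e)}&4^{-d-1}\Pi\ \text{ under }P_0,&4^{-d-1}(\Pi+E_+)\ \text{ under }P_\theta,
\end{array}
\]
where $\Pi=\sum_{l\in\mathcal L}4^{-l}\le1/3$. By Taylor expansion in $\tau$, the $C^r$ norm of $E_+$ is at most $Ch^{-r}\sum_l4^{-l}\tau_l^2\le C$, and that of $E_-$ is at most $Ch^{-r}\tau_1\le C$. So Assumption \ref{smooth} holds, and $f_W$ is bounded below.

In (a) and (b), $|E_-(0)|\ge c_0h^r$. In (c)--(e), $E_+(0)\ge\sum_l4^{-l}\tau_l^2=c_0^2h^r$, and $m_y(0)$ changes by $(1-\Pi)E_+(0)/\{4(1+E_+(0))\}$. In every case, therefore, $T_y(0)$ and $m_y(0)$ are the same under all $P_\theta$ and differ from their values under $P_0$ by at least $ch^r$.

\emph{The time series.} For $P\in\{P_0,P_\theta\}$, define a Markov chain as follows. Let $U_t$ be independent and uniform on $[0,1]$. Call the layer $\mathcal B_l$, $l\in\mathcal L$, frozen at time $t$ if $U_t>\pi_l^{1/b}$. If $Z_{t-1}$ lies in a frozen layer, put $Z_t=Z_{t-1}$. Otherwise draw $Z_t$ afresh from $P$ conditioned to avoid the frozen layers. For each value of $U_t$ this transition preserves $P$, so the chain has a stationary version with marginal $P$.

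Run two copies from independent stationary starting points, with the same $U_t$ and the same fresh draws. If neither starts in a layer, they meet after one step. Otherwise let $l$ be the larger of their layer numbers. Neither copy can enter a higher layer before the first time at which $U_t\le\pi_l^{1/b}$, and they have met by that time. Hence
\[
\beta_j\le2\sum_{l}\pi_l\exp(-j\pi_l^{1/b})\le Cj^{-b},
\]
because the $\pi_l$ decrease geometrically. So Assumption \ref{dgp} holds for large $M$.

\emph{Indistinguishability.} Reveal the $U_t$ to the statistician. The laws $P_\theta$ and $P_0$ give the layers the same probabilities. The likelihood ratio $\mathcal R_\theta$ of the sample is therefore the product of $(dP_\theta/dP_0)(Z_t)$ over $t=1$ and the times of fresh draws.

This density equals one outside the layers. On $\mathcal B_l$ it equals $1+\chi_{\theta_l}(x'')\Delta_l$, where $\Delta_l$ does not depend on $\theta$ and has conditional mean zero given $X$ under $P_0$. Moreover $\Delta_l^2\le Cs_l$, where $s_l=1$ in case (b) and $s_l=(h\tau_l)^2$ otherwise. In cases (b)--(e), $x''$ is independent of $(\Delta_l,\xi,x')$ under $P_0$. In case (a) there is only one $\theta$. Thus, in all cases,
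\[
P_0\Big[\frac{dP_\theta}{dP_0}\frac{dP_{\theta'}}{dP_0}\,\Big|\,\mathcal B_l\Big]\le1+Cs_l1(\theta_l=\theta_l').
\]
Given the past, a fresh draw lands in $\mathcal B_l$ at time $t\ge2$ with probability at most $2\pi_l^\kappa$. Conditioning successively, and writing $\bar n=nh^{\kappa d}$, we obtain
\[
\E_0[\mathcal R_\theta\mathcal R_{\theta'}]\le\exp\Big\{\sum_{l\in\mathcal L}\gamma_l1(\theta_l=\theta_l')\Big\},\qquad \gamma_l=Cs_l(1+\bar n4^{-\kappa l}).
\]
The chi-square divergence of the uniform mixture over $\theta$ from the null is therefore at most
\begin{equation}\label{chi}
\prod_{l\in\mathcal L}\Big(1+\frac{e^{\gamma_l}-1}{N_l}\Big)-1.
\end{equation}

Choose the dyadic $h\in(c_1h_n/2,c_1h_n]$, with $c_1<1$ small. Then $\bar nh^\Lambda\le c_1$ in (a)--(d), and $\bar nh^\Lambda\le Cc_1L^\kappa$ in (e). In case (a), $\gamma_1\le Ch^{2r+2}(1+\bar n)\le Cc_1+o(1)$. In the other cases, $(h\tau_l)^v\gamma_l$ is at most $o(1)$ plus a constant times
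\[
\text{(b) }\bar nh^{(r+1)v},\qquad\text{(c) }\bar nh^{(r+2)(1+v/2)},\qquad\text{(d) }\bar nh^{\kappa r+2+v},\qquad\text{(e) }\bar nh^{\kappa(r+2)}L^{-\kappa}.
\]
For (d) we used $4^{-L}\asymp h^r$. For (e) we used $2+v=2\kappa$, which cancels the dependence on $l$. So for small $c_1$ and large $n$ we have $\gamma_l\le(h\tau_l)^{-v}/2$, and (\ref{chi}) is at most $(1+e^{-h^{-v}/2})^L-1\to0$.

In all cases we can thus make (\ref{chi}) at most $1/9$ for large $n$. The total variation distance is then at most $1/6$, and the two error probabilities of any test sum to at least $5/6$. Since the targets are separated by $ch^r\ge c'd_n$, the theorem follows.

Finally, in case (a) replace $X$ by $(\xi,\ \psi(\xi/h)\chi_1(x'')1(x'\in I_1))\in\mathbb R^{d+1}$. This only discards information, and both indices are linear in the new covariate. The same lower bound therefore holds, with unrestricted design, for every class containing the maps $(\xi,t)\mapsto\xi+\eta t\,\mathbf e$, $0\le\eta\le1$. Irrelevant covariates can be appended to reach any $p>d$. \QED

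\noindent\textbf{Proof of Theorem \ref{ES}}: Take $G=1+\bar u+|y|+|s|$. Then
\[
|\varphi_{a,u}-\varphi_{a',u'}|\le(|a-a'|+|u-u'|)G,
\]
so $\Upsilon$ has logarithmic entropy and Assumption \ref{classes}(ii) holds after enlarging $M$. Since
\[
|\widehat{CES}_a-CES_a|\le\alpha^{-1}\sup_{|u|\le\bar u}|\widehat m_{\varphi_{a,u}}-m_{\varphi_{a,u}}|,
\]
the upper bound follows from Corollary \ref{ratio}.

For the lower bound, take the processes in the proof of Theorem \ref{lower}. Let the first asset have return $-B_t1(Y_t=1)$ and the others return zero, where the $B_t$ are independent Bernoulli$(\alpha)$ variables, independent of the process. The mixing coefficients do not increase. Every $T_\varphi$ is a linear combination of $f_W$ and $T_y$ with bounded coefficients, so the assumptions hold for suitable $M_1$ and $M$. Given $W(X_t)=w$, the loss on the first asset is Bernoulli with mean $\alpha(1+m_y(w))/2\le\alpha$. Its Expected Shortfall is therefore $(1+m_y(w))/2$, and Theorem \ref{lower} applies. \QED

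\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A. and Duchi, J. C. (2013). The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory} 59.

Andrews, D. W. K. (1995). Nonparametric kernel estimation for semiparametric models. \emph{Econometric Theory} 11.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Berbee, H. C. P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

Cai, Z. and Wang, X. (2008). Nonparametric estimation of conditional VaR and expected shortfall. \emph{J. Econometrics} 147.

Cesa-Bianchi, N. and Lugosi, G. (1999). On prediction of individual sequences. \emph{Ann. Statist.} 27.

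Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31.

Escanciano, J. C. (2020). Uniform rates for kernel estimators of weakly dependent data. arXiv:2005.09951.

Escanciano, J. C., Jacho-Ch\'avez, D. T. and Lewbel, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. \emph{J. Econometrics} 178.

Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.} 29.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. \emph{Proceedings of COLT}.

Gin\'e, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

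Hahn, J. and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica} 81.

H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{Proceedings of ICML}.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Ann. Statist.} 40.

Pagan, A. (1984). Econometric issues in the analysis of regressions with generated regressors. \emph{Internat. Econom. Rev.} 25.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking and Finance} 26.

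Scaillet, O. (2005). Nonparametric estimation of conditional expected shortfall. \emph{Insurance and Risk Management Journal}.

Song, K. (2008). Uniform convergence of series estimators over function spaces. \emph{Econometric Theory} 24.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. \emph{Probab. Theory Related Fields} 107.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E. and Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.

\endgroup
\end{document}
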